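# Large deviations of stochastic gradient descent with random search directions: a golden ratio barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent with random search directions uses one directional derivative per iteration. Gaussian and spherical directions give the same $\mathbb L^p$ rates and nearly the same central limit theorem. We show that their probabilities of ending away from the minimizer lie on different scales. With Gaussian directions, no sequence of steps fixed in advance keeps this probability below $\exp(-Cn^{\varphi})$ for all large $n$, where $\varphi=(\sqrt5-1)/2$. The steps $n^{-\varphi}$ attain this speed, whereas bounded directions reach every exponent below $1$. For the steps $c/n^\alpha$, we find the speed of large deviations for every $\alpha$. It is $n^{1-\alpha^2}$ for $\varphi<\alpha<1$ and $(\log n)^2$ for $\alpha=1$, and Polyak–Ruppert averaging lowers it to $(\log n)^{1+\alpha}$. In these three regimes we obtain the exact constant when the gradients are asymptotically linear. The results also apply to ordinary stochastic gradient descent for Gaussian linear regression.

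## 1 Introduction

We are interested in the problem

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1N\sum_{k=1}^N f_k(x). \tag{P}$$

The algorithm of Robbins and Monro (1951) solves it by following the gradient of one randomly chosen term. When a whole gradient is too costly, one can compute a single directional derivative. This leads to the recursion studied by Gbaguidi (2025),

$$X_{n+1}=X_n-\gamma_nV_{n+1}V_{n+1}^T\nabla f_{U_{n+1}}(X_n), \tag{SCORS}$$

where $U_{n+1}$ is uniform on $\{1,\dots,N\}$ and $\mathbb E[V_{n+1}V_{n+1}^T]=\mathbf I_d$. That paper asks how the law of the directions affects performance. In its $\mathbb L^p$ bounds and its central limit theorem, the law changes only the constants. For instance, the Gaussian and spherical asymptotic covariances differ by the factor $d/(d+2)$.

Such results do not tell us how often a run fails. We study

$$\pi_n(\varepsilon)=\mathbb P(|X_n-x^*|>\varepsilon),$$

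where $x^*$ is the minimizer. The central limit theorem suggests that $-\log\pi_n(\varepsilon)$ has order $1/\gamma_n$. For Gaussian directions this is false on most of the usual range of steps. Throughout the paper,

$$\varphi=\frac{\sqrt5-1}{2}\approx0.618,\qquad\text{so that}\qquad\varphi=1-\varphi^2 .$$

For $\gamma_n=c/n^\alpha$, we obtain the following orders for $-\log\pi_n(\varepsilon)$.

| Steps | Gaussian directions | Spherical or coordinate directions |
|---|---|---|
| $0<\alpha\le\varphi$ | $n^\alpha$ | at least $n^\alpha$ |
| $\varphi<\alpha<1$ | $n^{1-\alpha^2}$ | at least $n^\alpha$ |
| $\alpha=1$ | $(\log n)^2$ | at least a power of $n$ |

There are two ways to fail. A large direction at the last iteration has probability $\exp(-\Theta(1/\gamma_n))$. Alternatively, large directions during the first $m$ iterations can send the iterate to distance $e^m$, with probability $\exp(-\Theta(m^{1+\alpha}))$. The algorithm cannot return by time $n$ if $m$ is a large multiple of $\gamma_1+\dots+\gamma_n$. Small steps protect against the first event and expose the algorithm to the second.

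We first prove that $n^\varphi$ is the best speed over **all** deterministic step sequences, monotone or not (Section 4.1). We then establish the table, and find how far into the tail sub-Gaussian bounds remain valid (Section 4.2). Finally, we compute the exact constants for the last iterate and for its average (Section 4.3). Convexity is not needed.

**Organization of the paper.** Section 2 reviews earlier work and Section 3 gives the assumptions. Section 4 contains the results and the proof of the barrier. Section 5 evaluates the constants in two regression models. The remaining proofs are in the appendices.

## 2 Related work

Random coordinates and Gaussian directions were analyzed by Nesterov (2012) and Nesterov and Spokoiny (2017). For decreasing steps, Leluc and Portier (2022) proved convergence under general coordinate sampling. Chen et al. (2024) and Gbaguidi (2025) computed the asymptotic covariance for several direction laws. High-probability bounds for a two-point Gaussian method were obtained by Ye (2026), whose step is divided by the squared norm of the direction. That normalization makes the direction spherical. Our results show what is lost without it.

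Large deviations of stochastic approximation go back at least to Dupuis and Kushner (1985). Bajović et al. (2023) treated strongly convex objectives with light-tailed gradient noise, and Armacki et al. (2026) studied long-term tail decay in non-convex problems. For constant steps, Gess and Heydecker (2026) analyzed large spikes, and Li et al. (2026) found exact tails under infinite-variance noise.

Multiplicative noise is known to create heavy tails. For constant steps this follows from the theory of Kesten (1973); see Gürbüzbalaban et al. (2021) and Durmus et al. (2021). For decreasing steps, a large transient term already appears in the bounds of Moulines and Bach (2011).

The closest work is that of Chen, Maguluri and Zubeldia (2025). For bounded multiplicative noise, they prove Weibull-type bounds and show that subexponential tails are impossible in general. Agrawal et al. (2026) extend this analysis to more general steps and noise. The idea that atypical expanding iterations govern the tail is present in these papers. Our bound for bounded directions is of the same kind as theirs and is included for comparison.

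To our knowledge, the speeds $n^{1-\alpha^2}$ and $(\log n)^{1+\alpha}$, their constants and the optimal exponent $\varphi$ are new, even for least squares. The constants involve a penalized form of the joint spectral radius of Rota and Strang (1960). Joining long matrix products by a short connecting step is a standard device; see Feng (2009).

## 3 Preliminaries

We allow the directional derivative to be measured with an error of size $\sigma\ge0$:

$$X_{n+1}=X_n-\gamma_n\big(\langle V_{n+1},\nabla f_{U_{n+1}}(X_n)\rangle+\sigma Z_{n+1}\big)V_{n+1}. \tag{1}$$

The case $\sigma=0$ is (SCORS). The initial state $X_1$ and the steps $\gamma_n>0$ are deterministic. Let $\mathcal F_n$ be generated by the variables used up to $X_n$. The uniform index $U_{n+1}$ and the standard Gaussian variable $Z_{n+1}$ are independent of each other and of $(\mathcal F_n,V_{n+1})$. We set

$$t_n=\sum_{k=1}^{n-1}\gamma_k .$$

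**Choices of the direction distribution.** We compare two cases.

- **(G)** Gaussian: $V_{n+1}\sim\mathcal N(0,\mathbf I_d)$ is independent of $\mathcal F_n$.
- **(B)** Bounded: $\mathbb E[V_{n+1}V_{n+1}^T\mid\mathcal F_n]=\mathbf I_d$, and $|V_{n+1}|$ is bounded by a constant.

Case (B) contains spherical directions, uniform coordinates, and adaptive coordinates whose probabilities stay away from zero.

**Assumption 1.** The $f_k$ are continuously differentiable. There exist $x^*\in\mathbb R^d$ and $\mu,L>0$ such that, for all $x$ and $k$,

$$\langle x-x^*,\nabla f(x)\rangle\ge\mu|x-x^*|^2,\qquad|\nabla f_k(x)|\le L(1+|x-x^*|).$$

**Assumption 2.** Either $\sigma>0$, or $\nabla f_k(x^*)\ne0$ for some $k$.

The two inequalities in Assumption 1 follow from the hypotheses of the mean-square bound of Gbaguidi (2025). Assumption 2 says that the noise does not vanish at $x^*$. Both assumptions are in force from now on.

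In all proofs we take $x^*=0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $\mathbb L^p$ norm. The constant $C$ may change from line to line. It may depend on the problem, on $\varepsilon$, and on $c,\alpha$ when $\gamma_n=c/n^\alpha$, but never on $n$ or $p$.

Let $X^+$ be the result of one step of size $\gamma$ from a point $x$, using the variables $(U,V,Z)$. Put $D=X^+-x$, $W=|V|^2+Z^2$ and $L_1=L+\sigma$. Then

$$\mathbb E[D]=-\gamma\nabla f(x),\qquad|D|\le L_1\gamma W(1+|x|). \tag{2}$$

Since $\max_k|\nabla f_k(x)|\ge\mu|x|$, Assumption 2 and continuity give $\nu>0$ such that

$$\max_k|\nabla f_k(x)|^2+\sigma^2\ge\nu^2(1+|x|)^2\qquad\text{for all }x. \tag{3}$$

Finally, by symmetry and Jensen's inequality, a standard Gaussian vector $G$ satisfies

$$\mathbb P(|G-a|\le r)\ge e^{-|a|^2/2}\,\mathbb P(|G|\le r). \tag{4}$$

## 4 Main results

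We begin with arbitrary steps, continue with polynomial steps, and end with the exact constants.

### 4.1 The optimal speed over all step sequences

**Theorem 1.** Consider case (G) and let $\varepsilon>0$. There is a constant $C$, independent of the steps, such that for every positive sequence $(\gamma_n)$,

$$\pi_n(\varepsilon)\ge\exp(-Cn^{\varphi})\qquad\text{for infinitely many }n.$$

Conversely, if $\gamma_n=c/n^{\varphi}$, then $\limsup_n n^{-\varphi}\log\pi_n(\varepsilon)<0$.

The converse is a case of Theorem 4 below. The lower bound rests on two lemmas, both in case (G), whose constants do not depend on the steps.

**Lemma 2.** For every $x$, every unit vector $e$, every $b\ge1$ and every $\gamma>0$,

$$\mathbb P\big(|\langle e,X^+\rangle|\ge b(1+|x|)\big)\ge C^{-1}e^{-Cb/\gamma}. \tag{5}$$

Moreover, there is $C_0\geq3$ such that, for $\gamma\le1$,

$$\mathbb P\big(|\langle e,X^+\rangle|\ge3(1+|x|),\ |X^+|\le C_0(1+|x|)\big)\ge e^{-C/\gamma}. \tag{6}$$

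*Proof.* By (3), there is $k$ with $s^2:=|\nabla f_k(x)|^2+\sigma^2\ge\nu^2(1+|x|)^2$. On $\{U=k\}$ we have $\langle e,D\rangle=-\gamma s\,\xi\xi'$, where $\xi=\langle e,V\rangle$ and $\xi'$ are jointly Gaussian and standard. Changing the sign of $e$ if necessary, we can write $\xi'=r\xi+\sqrt{1-r^2}\,\xi''$, with $r\in[0,1]$ and $\xi''$ standard and independent of $\xi$.

Let $a=2b/(\nu\gamma)$. If $\xi,\xi''\ge\sqrt a$, then $\xi\xi'\ge a$, and therefore $|\langle e,X^+\rangle|\ge2b(1+|x|)-|x|$. This event has probability at least $C^{-1}e^{-2a}$, which proves (5).

By (2), the event $|X^+|>C_0(1+|x|)$ has probability at most $\mathbb E[e^{W/4}]\exp(-(C_0-1)/(4L_1\gamma))$. For large $C_0$ and $\gamma\le1$, this is less than half of the bound (5) with $b=3$. Hence (6) follows. ∎

**Lemma 3.** There is $C$ such that every set $I\subset\{1,\dots,n-1\}$ of cardinality at least $C(1+t_n)$ satisfies

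$$-\log\pi_n(\varepsilon)\le C\sum_{k\in I}\Big(1+\frac1{\gamma_k}\Big).$$

*Proof.* Let $J=\{1,\dots,n-1\}\setminus I$. Let $E$ be the event on which

$$L_1\gamma_kW_{k+1}\le\tfrac12\ \text{ for all }k\in J,\qquad\sum_{k\in J}\gamma_kW_{k+1}\le2(d+1)t_n .$$

For every $\gamma>0$, we have $\mathbb P(L_1\gamma W\le1/2)\ge e^{-C\gamma}$. Indeed, Markov's inequality gives this for small $\gamma$, and otherwise the probability is at least $C^{-1}\gamma^{-(d+1)/2}$. Conditioning on such an event lowers the mean of $W$. Another use of Markov's inequality thus gives $\mathbb P(E)\ge\frac12e^{-Ct_n}$.

The event $E$ does not involve the variables used at the steps in $I$. By (5), conditionally on $E$, we have $|X_{k+1}|\ge3(1+|X_k|)$ for all $k\in I$ with probability at least $\prod_{k\in I}C^{-1}e^{-C/\gamma_k}$. For $k\in J$, (2) shows that on $E$,

$$1+|X_{k+1}|\ge e^{-2L_1\gamma_kW_{k+1}}(1+|X_k|).$$

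On the intersection of these events, $\log(1+|X_n|)\ge|I|-4L_1(d+1)t_n>\log(1+\varepsilon)$. Since $t_n+1\le|I|$, the lemma follows. ∎

*Proof of the lower bound in Theorem 1.* We may assume that $\pi_n(\varepsilon)\le\exp(-n^\varphi)$ for all large $n$. Applying (5) at the last step, we find

$$\gamma_n\le C_1n^{-\varphi}\qquad\text{for }n\ge n_0,$$

where $C_1$ does not depend on the steps.

Let $(\gamma_m^*)$ be the nonincreasing rearrangement of the steps, and let $\beta_m=m^\varphi\gamma_m^*$. For $m\ge n_0$ we have $\gamma_m^*\le\sup_{k\ge m}\gamma_k$, so that $0<\beta_m\le C_1$. Hence there are infinitely many $m$ such that $\beta_j\le2\beta_m$ for all $j\ge m$. For such an $m$, let $I$ be the set of indices of the $m$ largest steps, and put

$$n=\big\lfloor(\delta m/\beta_m)^{1/(1-\varphi)}\big\rfloor ,$$

where $\delta>0$ is a small constant.

We check the hypotheses of Lemma 3. First,

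$$t_n\le\sum_{j\le n}\gamma_j^*\le o(m)+\frac{2\beta_m}{1-\varphi}\,n^{1-\varphi}\le7\delta m$$

for large $m$. Thus $|I|=m\ge C(1+t_n)$ if $\delta$ is small enough. Second, every $k\in I$ with $k\ge n_0$ satisfies $\beta_mm^{-\varphi}\le C_1k^{-\varphi}$, that is, $k\le m(C_1/\beta_m)^{1/\varphi}$. Since $1/(1-\varphi)=1+1/\varphi$ and $\beta_m\le C_1$, this bound is $o(n)$. So $I\subset\{1,\dots,n-1\}$ for large $m$.

Lemma 3 and the inequality $m\le C\beta_mn^{1-\varphi}$ now give

$$-\log\pi_n(\varepsilon)\le C\,\frac{m^{1+\varphi}}{\beta_m}\le C\beta_m^{\varphi}\,n^{1-\varphi^2}\le Cn^\varphi .\qquad∎$$

### 4.2 Tail bounds for polynomial steps

We now take

$$\gamma_n=\frac c{n^\alpha},\qquad c>0,\quad0<\alpha\le1. \tag{7}$$

Then $t_n\sim cn^{1-\alpha}/(1-\alpha)$ if $\alpha<1$, and $t_n\sim c\log n$ if $\alpha=1$.

**Theorem 4.** Consider case (G) with the steps (7). For every $\varepsilon>0$ and all large $n$,

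$$\frac1C\min\big(n^\alpha,t_n^{1+\alpha}\big)\le-\log\pi_n(\varepsilon)\le C\min\big(n^\alpha,t_n^{1+\alpha}\big). \tag{8}$$

Assume in addition that $2c\mu>1$ if $\alpha=1$. Then, for all $n\ge1$ and $0\le r\le\gamma_n^{-1/2}$,

$$\mathbb P\big(|X_n-x^*|>r\sqrt{\gamma_n}\big)\le C\exp\Big(-\frac1C\min\big(r^2,t_n^{1+\alpha}\big)\Big). \tag{9}$$

*Proof.* See Appendix A. ∎

The left side of (9) is at least $\pi_n(1)$. For $\alpha>\varphi$, sub-Gaussian bounds therefore hold up to $r$ of order $t_n^{(1+\alpha)/2}$, and fail beyond that order. For the step $c/n$, this range is only of order $\log n$ standard deviations.

The barrier disappears if the directions are bounded, or if the steps may depend on the final time.

**Proposition 5.** Let $\varepsilon>0$.

1. In case (B) with the steps (7), $\limsup_n n^{-\theta}\log\pi_n(\varepsilon)<0$. Here $\theta=\alpha$ if $\alpha<1$, and $\theta$ is some positive number if $\alpha=1$.
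2. In case (G), there is $A>0$ such that the constant steps $\gamma_1=\dots=\gamma_{n-1}=A/n$ give $\pi_n(\varepsilon)\le e^{-n/C}$ for all large $n$.

*Proof.* See Appendix A. ∎

### 4.3 Exact large deviation asymptotics

For $\alpha>\varphi$, the dominant event takes the iterate very far from $x^*$. The constant therefore depends on the objective at infinity.

**Assumption 3.** There are symmetric matrices $H_1,\dots,H_N$ such that $\nabla f_k(x)=H_kx+o(|x|)$ as $|x|\to\infty$.

This covers quadratic functions, and any Lipschitz loss with a quadratic penalty. Let $H=N^{-1}\sum_kH_k$, and let $\lambda$ and $\bar\lambda$ be its smallest and largest eigenvalues. Assumption 1 gives $\lambda\ge\mu$ and $\|H_k\|\le L$. For $y>0$ and $j\ge1$, define

$$\Lambda_j(y)=\sup\Big\{\log\big\|(\mathbf I_d-v_jv_j^TH_{k_j})\cdots(\mathbf I_d-v_1v_1^TH_{k_1})\big\|-\frac y2\sum_{i=1}^j|v_i|^2\Big\},$$

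where the supremum is over all vectors $v_i\in\mathbb R^d$ and indices $k_i$. This sequence is subadditive in $j$, so the limit

$$\Lambda(y)=\lim_j\frac{\Lambda_j(y)}j=\inf_j\frac{\Lambda_j(y)}j$$

exists. All these functions are nonincreasing in $y$, and

$$0\le\frac{\Lambda_j(y)}j\le\sup_{s\ge0}\Big\{\log(1+Ls)-\frac{ys}2\Big\}\le\log_+\frac{2L}y. \tag{10}$$

Repeating a long eigenvector of some $H_k$ with a positive eigenvalue shows that $\Lambda(y)>0$ for small $y$. The following constants are therefore positive and finite:

$$\mathcal I=\int_0^\infty\Lambda(s^\alpha)\,ds,\qquad\mathcal K=\frac1{c(1+\alpha)}\Big(\frac{\alpha}{(1+\alpha)\mathcal I}\Big)^{\alpha}.$$

**Theorem 6.** Consider case (G) with the steps (7), under Assumption 3. Let $\varepsilon>0$. If $\varphi<\alpha\le1$, then

$$\lim_{n\to\infty}\frac{\log\pi_n(\varepsilon)}{t_n^{1+\alpha}}=-\mathcal K\lambda^{1+\alpha}. \tag{11}$$

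If $0<\alpha<1$, the average $\bar X_n=n^{-1}\sum_{k\le n}X_k$ satisfies

$$\lim_{n\to\infty}\frac{\log\mathbb P(|\bar X_n-x^*|>\varepsilon)}{(\log n)^{1+\alpha}}=-\mathcal K. \tag{12}$$

*Proof.* See Appendix B. ∎

**Proposition 7.** Suppose that $H_1=\dots=H_N$. Let $w\approx0.2785$ be the solution of $w+\log w=-1$. Then

$$\mathcal K=\frac1{2c(1+\alpha)\,\bar\lambda\,w\,(1+\alpha+w)^\alpha}.$$

*Proof.* See Appendix B. ∎

The limits in Theorem 6 do not depend on $\varepsilon$, on the noise level, or on the shape of $f$ in any bounded set. In particular, they are unrelated to the covariance in the central limit theorem. Averaging from the first iterate, as in Polyak and Juditsky (1992), improves the asymptotic variance, but (12) shows that it makes failures far more likely.

For $\alpha\le\varphi$, we obtain the speed of the last iterate but not its constant.

## 5 Examples

**Penalized logistic regression.** Given features $a_k\in\mathbb R^d$, labels $y_k\in\{0,1\}$ and $\rho>0$, let

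$$f_k(x)=\log\big(1+e^{\langle a_k,x\rangle}\big)-y_k\langle a_k,x\rangle+\frac\rho2|x|^2 .$$

Assumptions 1 and 3 hold, with $H_k=\rho\mathbf I_d$. Under Assumption 2, Gaussian directions and the step $c/n$ give

$$\log\pi_n(\varepsilon)\sim-\frac{c\rho}{4w(2+w)}(\log n)^2\approx-0.394\,c\rho\,(\log n)^2 .$$

This expression depends neither on the data nor on the dimension. With spherical directions, $\pi_n(\varepsilon)$ is at most $\exp(-n^\theta)$ for some $\theta>0$ and all large $n$.

**Least mean squares.** Consider independent observations $y_n=\langle a_n,\theta^*\rangle-\sigma Z_n$, where $a_n\sim\mathcal N(0,H)$, $H$ is positive definite and $\sigma>0$. Ordinary stochastic gradient descent is the algorithm of Widrow and Hoff (1960),

$$\theta_{n+1}=\theta_n-\gamma_n\big(\langle a_{n+1},\theta_n\rangle-y_{n+1}\big)a_{n+1}.$$

Write $a_n=H^{1/2}V_n$. Then $X_n=H^{-1/2}(\theta_n-\theta^*)$ satisfies (1) in case (G), with $N=1$ and $f(x)=x^THx/2$. All our results for Gaussian directions thus hold for $\theta_n$.

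In particular, the best speed that this algorithm can sustain with steps fixed in advance is $n^\varphi$. The least squares estimator, by contrast, has speed $n$. With the step $c/n$,

$$\log\mathbb P(|\theta_n-\theta^*|>\varepsilon)\sim-\frac{c\lambda^2}{4w(2+w)\bar\lambda}(\log n)^2 .$$

## Appendix A. Proofs of Theorem 4 and Proposition 5

We need a moment inequality that remains valid for $p$ up to order $1/\gamma_k$.

**Lemma 8.** Consider case (G) or (B), with nonincreasing steps. Suppose that $\langle x,\nabla f(x)\rangle\ge a|x|^2-b$ for all $x$, where $a>0$ and $b\ge0$. For every $\eta\in(0,a)$, there is $\kappa_\eta>0$ with the following property. If $p\ge2$ and $p\gamma_k\le\kappa_\eta$, then $u_k=\big\|(|X_k|^2+p\gamma_k)^{1/2}\big\|_p$ satisfies

$$u_{k+1}^2\le\big(1-2(a-\eta)\gamma_k\big)u_k^2+2b\gamma_k+Cp\gamma_k^2. \tag{13}$$

The same holds conditionally on $\mathcal F_m$, for any $m\le k$.

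*Proof.* Condition on $\mathcal F_k$, and write $x=X_k$ and $\gamma=\gamma_k$. Let $r(x)=(|x|^2+p\gamma)^{1/2}$ and $\Delta=r(x+D)/r(x)-1$. Since $r$ is $1$-Lipschitz and the square root is concave,

$$|\Delta|\le\frac{|D|}{r(x)},\qquad\Delta\le\frac{\langle x,D\rangle+|D|^2/2}{r(x)^2}.$$

By (2), $p|\Delta|\le L_1W(\sqrt{p\gamma}+p\gamma)\le W/4$ if $\kappa_\eta$ is small. We also have

$$(1+\Delta)^p\le e^{p\Delta}\le1+p\Delta+\tfrac12p^2\Delta^2e^{p|\Delta|},$$

and the conditional mean of $W^2e^{W/4}$ is bounded. Consequently,

$$\mathbb E[(1+\Delta)^p\mid\mathcal F_k]\le1+\frac{p\gamma}{r(x)^2}\Big(-\langle x,\nabla f(x)\rangle+Cp\gamma(1+|x|^2)\Big).$$

If $Cp\gamma\le\eta$, the last bracket is at most $-(a-\eta)r(x)^2+b+Cp\gamma$. Multiply by $r(x)^p$, take expectations, and use Hölder's inequality and $\gamma_{k+1}\le\gamma$. This gives

$$u_{k+1}^p\le u_k^p\Big(1+p\gamma\Big[-(a-\eta)+\frac{b+Cp\gamma}{u_k^2}\Big]\Big).$$

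The inequality $(1+s)^{2/p}\le1+2s/p$ completes the proof. ∎

Take $a=\mu$, $b=0$ and $\eta=\mu/2$, and iterate (13). There is $\kappa>0$ such that

$$\|X_n\|_p\le e^{-\mu(t_n-t_m)/2}\|X_m\|_p+C\sqrt{p\gamma_m}\qquad\text{for }n\ge m,\ \ 2\le p\le\kappa/\gamma_m. \tag{14}$$

This also holds conditionally on $\mathcal F_m$.

For the earlier iterations we use a cruder bound. In case (G), $\|W\|_p\le Cp$, so (2) gives

$$\big\|1+|X_{k+1}|\big\|_p\le(1+Cp\gamma_k)\big\|1+|X_k|\big\|_p. \tag{15}$$

For the steps (7), put $q=(cp)^{1/\alpha}$, so that $p\gamma_k=(k/q)^{-\alpha}$. Then

$$\sum_{k\le sq}\log(1+Cp\gamma_k)\le q\int_0^s\log(1+Cu^{-\alpha})\,du. \tag{16}$$

Use (15) for $k<\kappa^{-1/\alpha}q$, and (14) afterwards. We obtain $\sup_n\|X_n\|_p\le\exp(Cp^{1/\alpha})$ for $p\ge2$. Markov's inequality with $p=(\ell/2C)^\alpha$ then yields

$$\sup_n\mathbb P(|X_n|>e^\ell)\le C\exp(-\ell^{1+\alpha}/C)\qquad\text{for all }\ell\ge0. \tag{17}$$

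*Proof of Theorem 4.* Inequality (5) at the last step gives $-\log\pi_n(\varepsilon)\le Cn^\alpha$. Lemma 3 with $I=\{1,\dots,\lceil C(1+t_n)\rceil\}$ gives $-\log\pi_n(\varepsilon)\le Ct_n^{1+\alpha}$.

For the other inequality, let $m=\lceil n/2\rceil$ if $\alpha<1$, and $m=\lceil\sqrt n\rceil$ if $\alpha=1$. Put $\ell=\mu(t_n-t_m)/4$, which is at least $t_n/C$. On $\{|X_m|\le e^\ell\}$, (14) gives, conditionally on $\mathcal F_m$,

$$\|X_n\|_p\le e^{-\ell}+C\sqrt{p\gamma_m}. \tag{18}$$

Take $p=\kappa'/\gamma_m$, with $\kappa'$ so small that the right side is below $\varepsilon/e$ for large $n$. By Markov's inequality and (17),

$$\pi_n(\varepsilon)\le C\exp(-t_n^{1+\alpha}/C)+\exp(-\kappa'/\gamma_m).$$

This proves (8).

For (9), it is enough to consider large $n$. We claim that outside an $\mathcal F_m$-measurable event of probability at most $C\exp(-t_n^{1+\alpha}/C)$, for a suitable $m$, we have conditionally on $\mathcal F_m$

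$$\|X_n\|_p\le C\sqrt{p\gamma_n}\qquad\text{for }2\le p\le C^{-1}\min\big(1/\gamma_n,t_n^{1+\alpha}\big).$$

If $\alpha<1$, this follows from (18). If $\alpha=1$, choose $\eta$ such that $a'=2c(\mu-\eta)>1$, and let $m=\lceil n^\theta\rceil$. Iterating (13) gives $u_n^2\le(m/n)^{a'}u_m^2+Cp/n$. On $\{|X_m|\le n^\theta\}$, the first term is $O(1/n)$ if $\theta$ is small. The claim follows from (17).

Finally, apply Markov's inequality with $p$ equal to a small multiple of $\min(r^2,t_n^{1+\alpha})$. If this $p$ is below $2$, then (9) holds after enlarging $C$. ∎

*Proof of Proposition 5.* In case (B), $|D|\le C\gamma(1+|x|+|Z|)$. Hence $\|X_k\|_p+\sqrt p$ grows by a factor of at most $1+C\gamma_k$ at step $k$, and $\|X_m\|_p\le C\sqrt p\,e^{Ct_m}$.

Take $m=\lceil\delta n\rceil$ if $\alpha<1$, and $m=\lceil n^\delta\rceil$ if $\alpha=1$. Let $p=\kappa'/\gamma_m$. For small $\delta$, the first term in (14) tends to zero. For small $\kappa'$, the second is below $\varepsilon/3$. Thus $\pi_n(\varepsilon)\le e^{-p}$ for large $n$, which proves the first statement.

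For the second statement, (14) with $m=1$ and $p=\kappa'n/A$ gives $\|X_n\|_p\le e^{-\mu A/4}|X_1|+C\sqrt{\kappa'}$. It remains to choose $A$ large and $\kappa'$ small. ∎

## Appendix B. Proofs of Theorem 6 and Proposition 7

We use the following result, proved in Appendix C.

**Theorem 9.** Consider case (G) with the steps (7), under Assumption 3. Let $m(\ell)=\lfloor\ell\log\ell\rfloor$. As $\ell\to\infty$,

$$\log\sup_n\mathbb P(|X_n|>e^\ell)\sim\log\mathbb P(|X_{m(\ell)}|>e^\ell)\sim-\mathcal K\ell^{1+\alpha}.$$

**Upper bound in (11).** Fix a small $\eta>0$. Let $m=\lceil n/\log n\rceil$ if $\alpha<1$, and $m=\lceil(\log n)^3\rceil$ if $\alpha=1$. Then $t_m=o(t_n)$. Because $\alpha>\varphi$, we also have $t_n^{1+\alpha}=o(1/\gamma_m)$. Let $n'$ be the first index with $t_{n'}\ge(1-\eta)t_n$, and put

$$\ell=(1-2\eta)(\lambda-2\eta)t_n,\qquad p=\kappa'/\gamma_m .$$

We work conditionally on $\mathcal F_m$, on the event $\{|X_m|\le e^\ell\}$.

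By Assumption 3, Lemma 8 applies with $a=\lambda-\eta$ and some $b=b_\eta$. Since $t_{n'}-t_m\ge(1-2\eta)t_n$, iterating (13) gives $\|X_{n'}\|_p\le C_\eta$. Next, $t_n-t_{n'}\to\infty$, so (14) gives $\|X_n\|_p\le o(1)+C\sqrt{\kappa'}$. This is below $\varepsilon/e$ for small $\kappa'$. Therefore

$$\pi_n(\varepsilon)\le\mathbb P(|X_m|>e^\ell)+e^{-\kappa'/\gamma_m}.$$

We apply Theorem 9 and let $\eta\to0$.

**Lower bound in (11).** Put $\ell=(\lambda+3\eta)t_n$ and $m=m(\ell)$, so that $m=o(n)$. Let $e$ be a unit eigenvector of $H$ for $\lambda$, and let $\tau=3/C_0$. Since $1/\gamma_m=o(\ell^{1+\alpha})$, Theorem 9 and (6) show that with probability at least $\exp(-(\mathcal K+o(1))\ell^{1+\alpha})$, the point $x_0=X_{m+1}$ satisfies

$$|x_0|\ge e^\ell,\qquad|\langle e,x_0\rangle|\ge\tau|x_0|. \tag{19}$$

We condition on such a point.

Let $\Pi$ be the orthogonal projection onto the eigenspace of $\lambda$. Define

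$$B=\Pi-\frac{\tau^2}2(\mathbf I_d-\Pi),\qquad\Phi(x)=\langle Bx,x\rangle .$$

Then $\Phi(x)\le|x|^2$ for all $x$, and $\Phi(x_0)\ge\tau^2|x_0|^2/2$. Take $\eta$ smaller than the gap between $\lambda$ and the next eigenvalue of $H$, if there is one. In an eigenbasis of $H$, we see that

$$\langle Bx,Hx\rangle\le(\lambda+\eta)\Phi(x)-\eta'|x|^2$$

for some $\eta'>0$. The last term absorbs the error in Assumption 3 and the terms of order $\gamma^2$. Hence, for small $\gamma$,

$$\begin{aligned}\mathbb E[\Phi(X^+)]&\ge\Phi(x)-2\gamma\langle Bx,\nabla f(x)\rangle-C\gamma^2(1+|x|^2)\\&\ge\big(1-2(\lambda+\eta)\gamma\big)\Phi(x)-C_\eta\gamma .\end{aligned}$$

Iterating, we get for large $n$

$$\mathbb E|X_n|^2\ge\frac{\tau^2}2e^{-2(\lambda+2\eta)t_n}|x_0|^2-C_\eta\ge\max\big(2\varepsilon^2,\ e^{-Ct_n}|x_0|^2\big).$$

On the other hand, $\mathbb E|X_n|^4\le C|x_0|^4$ by (14). The Paley–Zygmund inequality shows that $|X_n|>\varepsilon$ with conditional probability at least $e^{-Ct_n}$. As $t_n=o(t_n^{1+\alpha})$, letting $\eta\to0$ completes the proof of (11).

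**Upper bound in (12).** Fix a small $\theta>0$ and let $m=\lceil n^\theta\rceil$. By Theorem 9 and a union bound, the event $E=\{\max_{k\le m}|X_k|\le n^{1-2\theta}\}$ satisfies

$$\log\mathbb P(E^c)\le-(\mathcal K+o(1))\big((1-2\theta)\log n\big)^{1+\alpha}.$$

For $k>2m$ we have $t_k-t_m\ge ck^{1-\alpha}/2$. Hence $\sum_{k\ge m}e^{-\mu(t_k-t_m)/2}\le Cm$.

Take $p=\kappa'/\gamma_m$. On $E$, conditionally on $\mathcal F_m$, (14) and Minkowski's inequality give

$$\|\bar X_n\|_p\le Cn^{-\theta}+C\sqrt{\kappa'}\le\varepsilon/e$$

for small $\kappa'$ and large $n$. Thus $\mathbb P(|\bar X_n|>\varepsilon)\le\mathbb P(E^c)+e^{-p}$. Since $p$ grows like a power of $n$, we conclude by letting $\theta\to0$.

**Lower bound in (12).** Put $\ell=(1+\eta)\log n$, $m=m(\ell)$ and $S_k=X_1+\dots+X_k$. By Theorem 9, the event $\{\max_{k\le m}|X_k|>e^{2\ell}\}$ has negligible probability compared with $\{|X_m|>e^\ell\}$. Moreover, $X_m=S_m-S_{m-1}$. So there is $m'\in\{m-1,m\}$ such that

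$$\mathbb P\big(|S_{m'}|\ge e^\ell/2,\ |X_{m'}|\le e^{2\ell}\big)\ge\exp\big(-(\mathcal K+o(1))\ell^{1+\alpha}\big). \tag{20}$$

To prevent later iterates from cancelling $S_{m'}$, we return to the unit ball in one step. Given $x\ne0$, choose $k$ with $\langle x,\nabla f_k(x)\rangle\ge\mu|x|^2$, and set

$$v_0=\frac{x}{\sqrt{\langle x,\nabla f_k(x)\rangle}} .$$

For $x=0$, take $v_0=0$ and any $k$. Then $|v_0|\le\mu^{-1/2}$, and $X^+=0$ when $U=k$ and $\sqrt\gamma(V,Z)=(v_0,0)$. We still have $|X^+|\le1$ when $\sqrt\gamma(V,Z)$ is within distance $1/(C(1+|x|))$ of this point. By (4), for $\gamma\le1$,

$$\mathbb P(|X^+|\le1)\ge C^{-1}(1+|x|)^{-(d+1)}e^{-1/(2\mu\gamma)} .$$

On the event in (20), this probability is $\exp(-o(\ell^{1+\alpha}))$.

Given $|X_{m'+1}|\le1$, (14) bounds $\mathbb E|X_k|$ by $C$ for all $k>m'$. Hence $|S_n-S_{m'}|\le2Cn$ with conditional probability at least $1/2$. In that case $|\bar X_n|\ge n^\eta/2-2C>\varepsilon$. Letting $\eta\to0$ finishes the proof of Theorem 6. ∎

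*Proof of Proposition 7.* The matrix $\mathbf I_d-vv^TH$ is self-adjoint for the scalar product $x^THx'$. Its eigenvalues belong to $\{1,\,1-v^THv\}$. Its norm for this scalar product is therefore at most $\max(1,\bar\lambda|v|^2-1)$. Products attain this bound when the same top eigenvector $v$ of $H$ is repeated with $\bar\lambda|v|^2\ge2$, or when $v=0$.

The limit $\Lambda$ does not depend on the choice of norm. With $u=y/(2\bar\lambda)$, we obtain

$$\Lambda(y)=\sup_{s\ge0}\big\{\log\max(1,s-1)-us\big\}=(-\log u-1-u)_+ .$$

This is positive exactly when $u<w$. Integration by parts gives

$$\mathcal I=(2\bar\lambda)^{1/\alpha}\int_0^wu^{1/\alpha}\Big(\frac1u+1\Big)du=(2\bar\lambda w)^{1/\alpha}\,\frac{\alpha(1+\alpha+w)}{1+\alpha},$$

and the formula for $\mathcal K$ follows. ∎

## Appendix C. Additional result on the size of early excursions

We prove Theorem 9 by finding the asymptotics of high moments. As before, $q=(cp)^{1/\alpha}$. We fix $s_1>\max(\kappa^{-1},2L)^{1/\alpha}$. Then (14) applies from time $s_1q$ onwards, and $\Lambda(s^\alpha)=0$ for $s\ge s_1$ by (10).

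**Step 1: linearization over a block.** Fix a block length $j$ and $\delta\in(0,1)$. By Assumption 3, there is $R\ge1$ such that, with $h(x)=R+|x|$,

$$|\nabla f_k(x)-H_kx|\le\tfrac\delta2h(x)\quad\text{for all }x,k,\qquad\sigma\le\delta R .$$

Consider $j$ consecutive steps $x_0\to x_1\to\dots\to x_j$. For the $i$-th step, let $k_i$ be the sampled index, and let

$$(v_i,z_i)=\sqrt\gamma\,(V,Z),\qquad\omega_i=|v_i|^2+z_i^2,\qquad A_i=\mathbf I_d-v_iv_i^TH_{k_i}.$$

Then $|x_i-A_ix_{i-1}|\le\delta\omega_ih(x_{i-1})$. Both $\|A_i\|$ and $h(x_i)/h(x_{i-1})$ are at most $1+(L+1)\omega_i$. Summing the propagated errors gives

$$|x_j-A_j\cdots A_1x_0|\le\delta j\prod_{i=1}^j\big(1+(L+1)\omega_i\big)\,h(x_0). \tag{21}$$

**Step 2: upper bound on the moments.** We show that

$$\limsup_{p\to\infty}\frac1q\log\sup_n\big\|1+|X_n|\big\|_p\le\mathcal I. \tag{22}$$

Fix $s_0\in(0,s_1)$ and $\eta\in(0,1)$. For a block starting at time $k\ge s_0q$, put $y=(1-\eta)(k/q)^\alpha$. By the definition of $\Lambda_j$ and since $\Lambda_j\ge0$,

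$$\max\big(1,\|A_j\cdots A_1\|\big)\le\exp\Big(\Lambda_j(y)+\frac y2\sum_i\omega_i\Big).$$

The product in (21) is at most $M\exp(\frac y2\sum_i\omega_i)$, where $M$ depends on $j,s_0,\eta$ but not on $\delta$. Hence

$$h(x_j)\le\exp\Big(\Lambda_j(y)+\delta jM+\frac y2\sum_i\omega_i\Big)h(x_0).$$

Every step of the block satisfies $py\gamma\le1-\eta$, so that $\mathbb E[e^{py\omega_i/2}]\le\eta^{-(d+1)/2}$. By independence,

$$\log\|h(X_{k+j})\|_p\le\log\|h(X_k)\|_p+\Lambda_j(y)+\delta jM+\frac{j(d+1)}{2p}\log\frac1\eta .$$

We sum this inequality over consecutive blocks from time $\lceil s_0q\rceil$ until time $s_1q$ is reached. Before the first block we use (15) and (16), and after the last one we use (14). At times inside a block, (15) costs only a bounded factor. As $\Lambda_j$ is nonincreasing, the left side of (22) is at most

$$\int_0^{s_0}\log(1+Cu^{-\alpha})\,du+\frac1j\int_0^\infty\Lambda_j\big((1-\eta)s^\alpha\big)\,ds+\delta Ms_1 .$$

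Let $\delta\to0$, then $s_0,\eta\to0$, and finally $j\to\infty$. Dominated convergence applies by (10), and (22) follows.

**Step 3: lower bound on the moments.** Let $m=m_p$ satisfy $m/q\to\infty$ and $t_m=o(q)$. We show that

$$\liminf_{p\to\infty}\frac1q\log\big\|1+|X_m|\big\|_p\ge\mathcal I. \tag{23}$$

We now use blocks of $j+1$ steps, starting at times $k\in[s_0q,s_1q]$. Put

$$y=\frac1{p\gamma_{k+j}}=\Big(\frac{k+j}q\Big)^\alpha .$$

Choose vectors $v_i^\circ$ and indices $k_i^\circ$ attaining $\Lambda_j(y)$, and call $A$ the corresponding matrix product. Since $\Lambda_j\ge0$ and $y\ge s_0^\alpha$, we have $\|A\|\ge1$, and the $v_i^\circ$ are bounded in terms of $j$ and $s_0$. Let $e$ be a top right singular vector of $A$.

Suppose that $X_k=x$ with $|x|\ge R$. By (6), with probability at least $e^{-Cpy}$, the first step leads to a point $x_0$ such that

$$|\langle e,x_0\rangle|\ge3|x|,\qquad h(x_0)\le(1+2C_0)|x| .$$

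During the next $j$ steps, we require $k_i=k_i^\circ$ and $|(v_i,z_i)-(v_i^\circ,0)|\le\delta$. By (4), for large $p$ this has probability at least

$$(2N)^{-j}\exp\Big(-\frac{py}2\sum_i|v_i^\circ|^2\Big).$$

On this event, (21) and the Lipschitz dependence of the product on the $v_i$ give $|x_j-Ax_0|\le M'\delta|x|$, where $M'$ is independent of $\delta$. We fix $\delta\le1/M'$. Since $|Ax_0|\ge\|A\|\,|\langle e,x_0\rangle|$, it follows that

$$|X_{k+j+1}|\ge3\|A\|\,|x|-|x|\ge\|A\|\,|x|\ge R .$$

Therefore $\psi_k=\mathbb E\big[|X_k|^p\mathbf 1_{\{|X_k|\ge R\}}\big]$ satisfies

$$\log\psi_{k+j+1}\ge\log\psi_k+p\big(\Lambda_j(y)-Cy\big)-j\log(2N), \tag{24}$$

where $C$ does not depend on $j$.

At the initial time $k_0=\lceil s_0q\rceil$, we have $\log\psi_{k_0}\ge-O(p)$. To see this, apply (5) with $b=R$ at the preceding step. Now sum (24) up to the first block end $k_1\ge s_1q$, and use $\Lambda_j\ge j\Lambda$. We get

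$$\liminf_{p\to\infty}\frac1q\log\|X_{k_1}\|_p\ge\frac j{j+1}\int_{s_0}^{s_1}\Lambda(s^\alpha)\,ds-\frac{Cs_1^{1+\alpha}}{j+1}.$$

By Jensen's inequality and (2),

$$\mathbb E\big[1+|X_{k+1}|\,\big|\,\mathcal F_k\big]\ge(1-L\gamma_k)(1+|X_k|).$$

Passing from time $k_1$ to time $m$ thus reduces the $\mathbb L^p$ norm by a factor of at most $e^{2Lt_m}=e^{o(q)}$. Letting $j\to\infty$ and $s_0\to0$ proves (23).

**Step 4: from moments to tails.** For $\theta>0$, set $p=\theta\ell^\alpha$ and

$$\Psi(\theta)=\theta(c\theta)^{1/\alpha}\mathcal I .$$

A direct computation gives $\sup_{\theta>0}(\theta-\Psi(\theta))=\mathcal K$, attained where $\Psi'(\theta)=1$. Markov's inequality and (22) yield

$$\limsup_{\ell\to\infty}\ell^{-(1+\alpha)}\log\sup_n\mathbb P(|X_n|>e^\ell)\le-\mathcal K .$$

For the reverse inequality, we use the usual change of measure. Put $a=\ell^{1+\alpha}$ and $Y=\ell^{-1}\log(1+|X_{m(\ell)}|)$. Since $m(\ell)/\ell\to\infty$ and $t_{m(\ell)}=o(\ell)$, (22) and (23) give

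$$\frac1a\log\mathbb E\big[e^{a\theta Y}\big]\longrightarrow\Psi(\theta)\qquad\text{for every }\theta>0 .$$

Choose $\theta$ with $\Psi'(\theta)=1+2\eta$, and consider the probability with density proportional to $e^{a\theta Y}$. Under it, $Y\to1+2\eta$ in probability, by Chernoff's bound and the differentiability of $\Psi$. Consequently,

$$\liminf_{\ell\to\infty}\frac1a\log\mathbb P(1+\eta<Y<1+3\eta)\ge\Psi(\theta)-\theta(1+3\eta).$$

For large $\ell$, this event implies $|X_{m(\ell)}|>e^\ell$. The right side tends to $-\mathcal K$ as $\eta\to0$, which proves Theorem 9. ∎
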